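\documentclass{article}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sample}{\textsc{Sample}}

\title{Least Squares for Structured Matrices with an\\ Optimal Number of Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix-vector products are needed for overconstrained least squares when only some rows of the matrix may be read. Let $T(A)$ be the cost of multiplying $A\in\R^{n\times d}$ by a vector. Shi and Woodruff obtain a $(1+\epsilon)$-approximation with probability $1-\delta$ in time $O((T(A)\log n+\poly(d\log n/\epsilon))\log(1/\delta))$. We reduce the coefficient of $T(A)$ from $\log n\cdot\log(1/\delta)$ to
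\[
1+\sqrt{\log(1/\delta)/\log n}.
\]
Given products with $A^T$ as well, high precision costs only $O(\log(1/\epsilon)/\log n)$ further products. For inverse polynomial $\epsilon$ and $\delta$ the total time is then $O(T(A)+d^\omega)$, for any constant $\omega$ above the matrix multiplication exponent. Both product counts, including the square root, are optimal for randomized algorithms that use $o(d)$ products and read at most $n/4$ rows. We also give a tight tradeoff between products with $A$ and rows read, down to a number of rows nearly linear in $d$.
\end{abstract}

\section{Introduction}

Fast randomized algorithms for regression work by shrinking their input. In least squares we have $A\in\R^{n\times d}$ with $n\ge d$ and $b\in\R^n$, and with probability at least $1-\delta$ we must produce $\hat x$ such that
\begin{align}\label{eqn:goal}
\|A\hat x-b\|_2\le(1+\epsilon)\,\OPT,\qquad \OPT=\min_x\|Ax-b\|_2 .
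\end{align}
The usual method replaces $[A,b]$ by a few of its rows, or a few random combinations of them, and solves the smaller problem. For constant $\delta$, sparse sketches do so in $O(\nnz(A))+\poly(d/\epsilon)$ time \cite{cw13}. For constant $\epsilon$, the additive term has since been lowered to the current cost of matrix multiplication \cite{cddr24}.

For the matrices of polynomial fitting and time series analysis, even $\nnz(A)$ is too much. These matrices are dense, but the time $T(A)$ to compute a product $Ax$ is nearly linear in $n$. Avron, Sindhwani and Woodruff \cite{asw13} exploited this for Vandermonde matrices. Shi and Woodruff \cite{sw19} handled all matrices at once, by implementing the repeated halving algorithm of Cohen et al.\ \cite{clmmps15} with matrix-vector products and a small sample of rows. Their main theorem achieves (\ref{eqn:goal}) in time
\begin{align}\label{eqn:old}
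O\big((T(A)\log n+\poly(d\log n/\epsilon))\log(1/\delta)\big).
\end{align}
Meyer et al.\ \cite{mmmwz22} later improved the dependence on $p$ in $\ell_p$-regression for particular families, but (\ref{eqn:old}) is the best general bound for least squares that we know to have been stated. Lower bounds are known for algorithms that use products alone \cite{bhsw20,dem26,shamir26}. They concern square systems, which are trivial once $d$ rows can be read.

The factor $\log n$ in (\ref{eqn:old}) comes from estimating leverage scores, and the factor $\log(1/\delta)$ comes from independent repetition. {\it Is either one necessary? How many products does least squares take when rows can also be sampled?}

\medskip\noindent{\bf Our Contributions.}
We answer both questions. As in \cite{sw19}, the vector $b$ is explicit, arithmetic is exact, and an algorithm can compute {\it right products} $Ax$ and read rows of $A$. We charge $T(A)\ge n$ for a product and $O(d)$ for a row. Where we say so, {\it left products} $A^Ty$ are also available, at cost $O(T(A))$. They are always available when $A$ is applied by a linear circuit, by the transposition principle \cite{bls03}. Throughout, $n\ge2$, $\epsilon\le1/2$ and $\delta\le1/4$, and all resource bounds are worst case.

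\begin{itemize}
\item {\it Least Squares} (Theorem~\ref{thm:main}). Using right products only, we achieve (\ref{eqn:goal}) in time
\[
O\Big(T(A)\Big(1+\sqrt{\tfrac{\log(1/\delta)}{\log n}}\Big)\Big)+\poly(d/\epsilon)
\]
for all $\delta\ge2^{-n^{1/26}}$. For smaller $\delta$ the additive term becomes $\poly(d\log(1/\delta)/\epsilon)$.

\item {\it High Precision} (Theorem~\ref{thm:precision}). If left products are allowed and $\log(1/\delta)$ is at most a small power of $n$, then
\begin{align}\label{eqn:count}
O\Big(1+\sqrt{\tfrac{\log(1/\delta)}{\log n}}+\tfrac{\log(1/\epsilon)}{\log n}\Big)
\end{align}
products suffice. The other work is $O(n+d^2)$ per product plus $O(d^\omega)$. Here and below, $\omega$ is any constant strictly larger than the matrix multiplication exponent.

\item {\it Optimality} (Theorem~\ref{thm:lower}). Let $n$ exceed a constant multiple of $d\log(n/\delta)$. An algorithm that reads at most $n/4$ rows needs either $\Omega(d)$ products or a number of the order (\ref{eqn:count}), even with left products. Reading $n/4$ rows or making $\Omega(d)$ products already takes $\Omega(nd)$ time.

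\item {\it Products Versus Rows} (Theorems~\ref{thm:tradeoff} and~\ref{thm:lower}). Let $2\le d\le n^{1-\Omega(1)}$, and allow $q$ row reads, where $d\cdot\poly(\log(n/\delta)/\epsilon)\le q\le n/4$. The optimal number of right products is
\[
\Theta\bigg(\min\bigg\{d,\ \frac{\log n}{\log(q/d)}+\sqrt{\frac{\log(1/\delta)}{\log(q/d)}}\bigg\}\bigg).
\]
\end{itemize}

For constant $\delta$, the removal of $\log n$ from the running time is close to known ideas, since \cite{lmp13,clmmps15} already trade larger samples for cruder and cheaper leverage score estimates. The square-root dependence on $\log(1/\delta)$, the tradeoff for small $q$, and the lower bounds need new arguments. We prove the lower bound $\log n/\log(q/d)$ only for right products, and we have not optimized the polynomials.

\medskip\noindent{\bf Applications.}
For autoregression of order $d$, and for the dynamical systems considered in \cite{sw19}, we obtain inverse polynomial error and failure probability in $O(n\log d+d^\omega)$ time. The bound allows arbitrary weights on the equations and a sparse perturbation of the design matrix. The corresponding bound of \cite{sw19} has leading term $n\log^3n$ and is polynomial in $1/\epsilon$.

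\medskip\noindent{\bf Our Techniques.}
Leverage scores are normally estimated by multiplying the input by several Gaussian vectors, so that every estimate is correct \cite{dmmw12}. We use a single Gaussian probe per round and tolerate mistakes. Each row has a weight that starts small and grows whenever the probe shows that the row is undersampled, in the spirit of Clarkson's reweighting algorithm for linear programming \cite{clarkson95}. A row overlooked in one round is likely to be caught in a later one.

Suppose that we oversample by a factor $\poly(\rho)$. One important direction can escape $R$ rounds with probability $\rho^{-\Theta(R)}$, which suggests that $\log_\rho(1/\delta)$ rounds are needed. However, $r$ independent directions all escape with probability only $\rho^{-\Omega(rR)}$. Moreover, $r$ missed directions can be repaired with $O(r)$ more products, because a poor candidate solution exposes one of them in its residual. Balancing $R+r$ subject to $rR\approx\log_\rho(1/\delta)$ gives the square root. The repair step uses residual sampling, as in \cite{drvw06}, and a determinant potential, as in \cite{cmp16}. For high precision we instead use the sample as a preconditioner \cite{rt08}, and rely on the tolerance of conjugate gradients to a few outlying eigenvalues \cite{al86}. Independent repetition is also known to be suboptimal for frequency moment sketches \cite{gw18}.

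The lower bound shows that this balance is forced. We hide about $k$ links of the chain quadratic from convex optimization \cite{nesterov18} in a few rows of a Gaussian matrix. Each link stays invisible to the first $k$ products with probability $(q/d)^{-O(k)}$, so the algorithm fails with probability $(q/d)^{-O(k^2)}$. We make this precise by a change of measure. The bound in terms of $\epsilon$ uses the unobserved block of a Gaussian matrix, as in \cite{bhsw20}, and the bound in terms of $n$ uses round elimination.

\section{Fast Algorithms Based on Reweighting}\label{sec:alg}

Put $C=[A,b]$ and $D=d+1$, so that $\OPT=\min\{\|Cz\|:z_D=-1\}$. Unmarked norms are Euclidean or spectral, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. A product with $C$ costs one product with $A$ and $O(n)$ time.

For the analysis, write $C=U\Gamma$, where $U$ has orthonormal columns and $\Gamma$ has full row rank. The rows $c_i$ of $C$ and $u_i$ of $U$ satisfy $c_i=\Gamma^Tu_i$, $\|u_i\|\le1$ and $\sum_iu_iu_i^T=I$. If $H$ is a nonnegative combination of the matrices $c_ic_i^T$, then $\bar H$ denotes the same combination of the $u_iu_i^T$. Thus $H=\Gamma^T\bar H\Gamma$.

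Our algorithms take an integer $\rho\ge\kappa_0\ln(n/\delta)$, where $\kappa_0$ is a large constant, and use
\[
r=\Big\lceil\sqrt{\log_\rho(2/\delta)}\Big\rceil,\qquad R=8\big\lceil\max\{r,\log_\rho n\}\big\rceil,\qquad m=D\rho^5 .
\]
Note that $r\le R\le\rho$. Call an event {\it negligible} if its probability is $n^{O(1)}e^{-\Omega(\rho)}$. We will exclude $\rho^{O(1)}$ negligible events, and for large $\kappa_0$ their total probability is at most $\delta/2$. We use the following case of the matrix Bernstein inequality \cite{tropp12}.

\begin{fact}\label{fact:bern}
Let $X_a$ be independent positive semidefinite matrices of order at most $D$, with $\|X_a\|\le\gamma$ and $\sum_a\E X_a\preceq I$. For $0<\eta\le1$,
$\Pr[\|\sum_a(X_a-\E X_a)\|>\eta]\le2D\exp(-\eta^2/(3\gamma))$.
\end{fact}

\noindent{\bf Sampling.}
For positive weights $w_1,\dots,w_n$, let $W=\sum_iw_i$ and $\pi_i=w_i/W$. The routine $\Sample(w,s)$ draws $i_1,\dots,i_s$ independently from $\pi$, reads these rows, and returns
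\[
H=\sum_{a=1}^s\frac{c_{i_a}c_{i_a}^T}{s\pi_{i_a}} .
\]
Thus $\E\bar H=I$. After $O(n)$ preprocessing of $w$, each index is drawn in $O(\log n)$ time. The generalized leverage score of a vector $c$ is $\tau_H(c)=\sup_z(2c^Tz-z^THz)$. It equals $c^TH^+c$ on the range of $H$ and is infinite elsewhere. It is decreasing in $H$, and $\tau_H(\Gamma^Tu)=\tau_{\bar H}(u)$.

The next two lemmas hold for arbitrary weights. The first is a weighted form of the exchangeability argument of \cite[Theorem 1]{clmmps15}.

\begin{lemma}\label{lem:cover}
If $H=\Sample(w,m)$, then $\sum_i\min\{m\pi_i,\tau_H(c_i)\}\le4D\rho$ with probability at least $1-2^{-\rho}$.
\end{lemma}
\begin{proof}
Let $s=m/\rho$ and $H'=\Sample(w,s)$. Draw one more index $i_0$, and put $f_a=c_{i_a}/\sqrt{s\pi_{i_a}}$ and $t=\tau_{H'}(f_0)$. The leverage score of $f_0$ among $f_0,\dots,f_s$ is $t/(1+t)\ge\frac12\min\{1,t\}$, where the ratio is $1$ if $t=\infty$. These $s+1$ scores are exchangeable and sum to at most $D$, so $\E\min\{1,t\}\le2D/s$. Writing out the expectation over $i_0$ gives $\E\sum_i\min\{s\pi_i,\tau_{H'}(c_i)\}\le2D$.

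Now $H$ is the average of $\rho$ independent copies of $H'$. By Markov's inequality, with probability at least $1-2^{-\rho}$ the last sum is at most $4D$ for some copy. For that copy $H\succeq H'/\rho$, so $\tau_H\le\rho\,\tau_{H'}$, and the claim follows.
\end{proof}

With poor weights, one sample can greatly overestimate $C^TC$ and so hide important rows. Adding the scores of several samples prevents this.

\begin{lemma}\label{lem:dominate}
Let $H_1,\dots,H_\rho$ be independent outputs of $\Sample(w,m)$. Outside a negligible event,
\begin{align}\label{eqn:dominate}
\textstyle\sum_j\tau_{H_j}(\Gamma^Tu)\ge\|u\|^2\quad\text{for all }u.
\end{align}
\end{lemma}
\begin{proof}
Let $X_j=(I+\bar H_j)^{-1}$. Then $0\preceq X_j\preceq I$ and $\tau_{\bar H_j}(u)\ge u^TX_ju$. Since $1/(1+t)\ge(3-t)/4$ for $t\ge0$, we have $\E X_j\succeq I/2$. Fact~\ref{fact:bern}, applied to $X_j/\rho$ with $\eta=1/4$, gives $\sum_jX_j\succeq(\rho/4)I\succeq I$.
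\end{proof}

\noindent{\bf Probing the Leverage Scores.}
Fix $\omega'\le 3$ strictly between the matrix multiplication exponent and $\omega$. Given $H\succeq0$, we can find in $O(d^{\omega'})$ time an invertible $P$ such that $J=P^THP$ is diagonal with entries in $\{0,1\}$. To do so, recursively bring the leading half of $H$ to this form. Rows with a zero diagonal entry then vanish by semidefiniteness, so block elimination clears the off-diagonal block, and we recurse on the remaining block. Observe that $\tau_H(c)=\|JP^Tc\|^2$ if $(I-J)P^Tc=0$, and $\tau_H(c)=\infty$ otherwise.

Given $H_1,\dots,H_\rho$, compute the corresponding $P_j,J_j$, draw independent standard Gaussian vectors $g_j$, and set
\begin{align}\label{eqn:probe}
x=\sum_jP_jJ_jg_j,\qquad x'=\sum_jP_j(I-J_j)g_j,\qquad
\sigma_i=\begin{cases}(c_i^Tx)^2&\text{if }c_i^Tx'=0,\\ \infty&\text{otherwise.}\end{cases}
\end{align}
Two products give all the $\sigma_i$. Testing with a random kernel vector is an idea from \cite{clmmps15}. Let $\mathcal L$ be the intersection of the ranges of the $H_j$. If $c_i\notin\mathcal L$, then $\sigma_i=\infty$ almost surely. If $c\in\mathcal L$, then $c^Tx'=0$, and $c^Tx$ is a centered Gaussian with variance $\sum_j\tau_{H_j}(c)$.

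\medskip\noindent{\bf The {\sc Reweight} Algorithm.}
In each round a weight increases by its probed score, subject to a cap.

\begin{algorithm}[H]
\caption{Reweight}
\begin{algorithmic}[1]
\Procedure{Reweight}{$C$}
\State Set $w_i\gets1/n$ for all $i$
\For{$R$ rounds}
\State Draw $H_1,\dots,H_\rho$ independently from $\Sample(w,m)$
\State Compute $\sigma_1,\dots,\sigma_n$ by (\ref{eqn:probe})
\State Set $w_i\gets w_i+\min\{\rho w_i,\sigma_i\}$ for all $i$
\EndFor
\State\Return $w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The output need not dominate the leverage scores $\|u_i\|^2$ with probability $1-\delta$. It does so, up to $\poly(\rho)$, after fewer than $r$ directions are projected out.

\begin{lemma}\label{lem:weights}
Outside negligible events and an event of probability $\delta/2$, the output of {\sc Reweight} has $W\le m$, and there is a subspace $F$ with $\dim F<r$ such that
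\begin{align}\label{eqn:weights}
\|\Pi_{F^\perp}u_i\|^2\le\rho^3w_i\quad\text{for all }i.
\end{align}
\end{lemma}
\begin{proof}
Suppose $W\le m$ at the start of a round, so that $w_i\le m\pi_i$. By the Gaussian tail bound, outside a negligible event $\sigma_i\le\rho\sum_j\tau_{H_j}(c_i)$ for all $i$. By Lemma~\ref{lem:cover}, the round increases $W$ by at most
\[
\rho\sum_j\sum_i\min\{m\pi_i,\tau_{H_j}(c_i)\}\le4D\rho^3 .
\]
By induction, $W\le1+4D\rho^4\le m$ throughout.

Next fix indices $i_1,\dots,i_r$ with $u_{i_1},\dots,u_{i_r}$ linearly independent. Let $h_a$ be the distance from $u_{i_a}$ to the span of its predecessors. Call $(a,t)$ a {\it miss} if, in round $t$, both (\ref{eqn:dominate}) and $\sigma_{i_a}<h_a^2/\rho^2$ hold.

Condition on the history through the samples of round $t$, and fix $S\subseteq[r]$. We claim that the pairs $(a,t)$ with $a\in S$ are all misses with probability at most $\rho^{-|S|}$. We may assume that (\ref{eqn:dominate}) holds and that $c_{i_a}\in\mathcal L$ for all $a\in S$. Apply (\ref{eqn:dominate}) to linear combinations of these rows. It shows that the covariance of the Gaussian vector $(c_{i_a}^Tx)_{a\in S}$ dominates the Gram matrix of $(u_{i_a})_{a\in S}$, whose determinant is at least $\prod_{a\in S}h_a^2$. The density of this vector is therefore at most $\prod_{a\in S}(\sqrt{2\pi}\,h_a)^{-1}$. The misses confine it to a box of volume $\prod_{a\in S}(2h_a/\rho)$, which proves the claim.

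Applying the claim round by round, any $j$ specified pairs are all misses with probability at most $\rho^{-j}$. So the tuple has at least $rR/2$ misses with probability at most $2^{rR}\rho^{-rR/2}\le\rho^{-rR/4}$. The probability that some tuple has this many is at most
\[
n^r\rho^{-rR/4}\le\rho^{-rR/8}\le\rho^{-r^2}\le\delta/2 .
\]

Finally, suppose that (\ref{eqn:dominate}) holds in every round and that no subspace $F$ as in the statement exists. Then we can greedily choose $i_1,\dots,i_r$ whose final weights satisfy $\rho^3w_{i_a}<h_a^2\le1$. A round with $\sigma_{i_a}\ge\rho w_{i_a}$ multiplies $w_{i_a}$ by $1+\rho$, so for each $a$ there are at most $\log_\rho n\le R/2$ such rounds. In every other round $\sigma_{i_a}<\rho w_{i_a}<h_a^2/\rho^2$, because weights never decrease. The tuple thus has at least $rR/2$ misses, which is the event bounded above.
\end{proof}

\noindent{\bf Repairing the Missed Directions.}
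We do not know $F$. We therefore solve a sampled problem and add its normalized squared residuals to the weights. Let
\[
\eta=\epsilon/8,\qquad\lambda=\eta^2/4,\qquad\Lambda=2\rho^4/\lambda,\qquad m'=\lceil2m\Lambda\rho/\eta^3\rceil .
\]

\begin{algorithm}[H]
\caption{Repair}
\begin{algorithmic}[1]
\Procedure{Repair}{$C,w$}
\For{$4r+1$ steps}
\State Draw $\lceil2\rho/\eta\rceil$ matrices independently from $\Sample(w,m')$
\State Minimize $z^THz$ over these matrices $H$ and over all $z$ with $z_D=-1$
\State Compute $y=Cz$, and \Return $z$ if $y=0$
\State Set $w_i\gets w_i+y_i^2/\|y\|^2$ for all $i$
\EndFor
\State\Return the candidate $z$ with the smallest $\|Cz\|$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repair}
If $w$ satisfies the conclusion of Lemma~\ref{lem:weights}, then outside negligible events {\sc Repair} returns $z=(\hat x,-1)$ with $\hat x$ satisfying (\ref{eqn:goal}).
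\end{lemma}
\begin{proof}
At all times (\ref{eqn:weights}) holds and $W\le2m$. Call row $i$ {\it deficient} if $\|u_i\|^2>\Lambda w_i$, and let $B$ be the sum of $u_iu_i^T$ over the deficient rows. Then $B\preceq I$, and $B$ only decreases. By (\ref{eqn:weights}), a deficient row has $\|\Pi_{F^\perp}u_i\|^2\le\|u_i\|^2/2$, and hence $\Lambda w_i\le2\|\Pi_Fu_i\|^2$. Since $\sum_i\|\Pi_Fu_i\|^2=\dim F\le\rho$, at all times
\begin{align}\label{eqn:deficient}
\sum_{i\text{ deficient}}w_i\le\frac{2\rho}{\Lambda}=\frac{\lambda}{\rho^3},\qquad\text{and so}\qquad \mathrm{tr}(\Pi_{F^\perp}B)\le\lambda .
\end{align}
Let $\Phi=\det(I+B/\lambda)\ge1$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $F$ and $F^\perp$, we get $\Phi\le(1+1/\lambda)^{r-1}e\le\lambda^{-2r}$ initially.

Consider one step. A sampled row that is not deficient contributes to $\bar H$ a term of norm at most $\Lambda W/m'\le\eta^3/\rho$, and these terms have total expectation $I-B$. By Fact~\ref{fact:bern}, all matrices drawn in the step satisfy $\bar H\succeq(1-\eta)I-B$, except with probability $\lceil2\rho/\eta\rceil\cdot2De^{-\rho/(3\eta)}$, which is negligible.

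For an optimal $z^*$ we have $\E[z^{*T}Hz^*]=\OPT^2$. By Markov's inequality, some drawn matrix has $z^{*T}Hz^*\le(1+\eta)\OPT^2$, except with probability $(1+\eta)^{-2\rho/\eta}\le e^{-\rho}$. We may assume $y\ne0$. For the unit vector $v=\Gamma z/\|y\|$ and the chosen pair $(H,z)$, we obtain
\[
(1-\eta-v^TBv)\,\|Cz\|^2\le z^THz\le(1+\eta)\OPT^2 .
\]
If $v^TBv\le\eta$, then $\|Cz\|^2\le(1+\epsilon)\OPT^2$ and we are done.

Otherwise, let $B'\preceq B$ be the matrix after the update. The new weight of row $i$ is at least $y_i^2/\|y\|^2=(u_i^Tv)^2$, so $v^TB'v\le\lambda$ by (\ref{eqn:deficient}). All eigenvalues of $(I+B'/\lambda)^{-1}(I+B/\lambda)$ are at least $1$, and the largest is at least
\[
\frac{1+v^TBv/\lambda}{1+v^TB'v/\lambda}\ge\frac{\eta}{2\lambda}=\lambda^{-1/2}.
\]
So $\Phi$ falls by a factor of at least $\lambda^{-1/2}$. This can happen in at most $4r$ of the $4r+1$ steps.
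\end{proof}

\noindent{\bf Running Time.}
{\sc Reweight} makes $2R$ right products, reads $O(d\rho^7)$ rows, and takes $O(R\,T(A)+\rho^8d^{\omega'})$ time. {\sc Repair} makes at most $4r+1$ right products. Since $m'=O(d\rho^{10}/\epsilon^5)$, it reads $O(d\rho^{12}/\epsilon^6)$ rows and takes $O(r\,T(A)+\rho^{13}d^3/\epsilon^6)$ time. By Lemmas~\ref{lem:weights} and~\ref{lem:repair}, the two together fail with probability at most $\delta$. It remains to choose $\rho$.

\begin{theorem}\label{thm:main}
Using right products and row reads, one can compute $\hat x$ satisfying (\ref{eqn:goal}) with probability at least $1-\delta$ in time
\[
O\bigg(T(A)\bigg(1+\sqrt{\frac{\log(1/\delta)}{\log n}}\bigg)\bigg)+\poly(d\log(1/\delta)/\epsilon).
\]
If $\delta\ge2^{-n^{1/26}}$, the last term is $\poly(d/\epsilon)$.
\end{theorem}
\begin{proof}
Take $\rho=\lceil n^{1/26}+\kappa_0\ln(n/\delta)\rceil$. Then $R=O(1+\sqrt{\log_n(1/\delta)})$ and $\rho^{13}=O(\sqrt n+\log^{13}(1/\delta))$. The latter is $O(\sqrt n)$ when $\delta\ge2^{-n^{1/26}}$. Finally, $\sqrt n\,d^3/\epsilon^6\le T(A)+d^6/\epsilon^{12}$.
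\end{proof}

For $\delta<2^{-n^{1/26}}$ one can instead keep the best of $\lceil n^{-1/26}\log_2(1/\delta)\rceil$ runs, each with failure probability $2^{-n^{1/26}}$. This costs $O((n^{-1/52}T(A)+\poly(d/\epsilon))\log(1/\delta))$, so (\ref{eqn:old}) is improved for every $\delta$.

\begin{theorem}\label{thm:tradeoff}
There is a constant $\kappa_1$ such that, if $d(\ln(n/\delta)/\epsilon)^{\kappa_1}\le q\le n$ and $\beta=q/d$, then (\ref{eqn:goal}) can be achieved with probability at least $1-\delta$ using $q$ row reads and
$O(\min\{d,\log_\beta n+\sqrt{\log_\beta(1/\delta)}\})$ right products.
\end{theorem}
\begin{proof}
Take $\rho=\lfloor\beta^{1/13}\rfloor$. For large $\kappa_1$ we have $\rho\ge\kappa_0\ln(n/\delta)$, and the $O(d\rho^{12}/\epsilon^6)$ rows fit in the budget. Alternatively, $d$ products reveal all of $A$.
\end{proof}

\noindent{\bf High Precision.}
With left products we replace {\sc Repair} by conjugate gradients. Let $\theta=(1-\omega'/\omega)/12$, assume $\delta\ge2^{-n^\theta}$, and take $\rho=\lceil n^\theta+\kappa_0\ln(n/\delta)\rceil=\Theta(n^\theta)$. Run {\sc Reweight}, assume the conclusion of Lemma~\ref{lem:weights}, and draw $H=\Sample(w,m\rho^6)$. By (\ref{eqn:weights}), each term of $\Pi_{F^\perp}\bar H\Pi_{F^\perp}$ has norm at most $\rho^{-3}$. So by Fact~\ref{fact:bern}, outside a negligible event,
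\begin{align}\label{eqn:bulk}
\|\Pi_{F^\perp}(\bar H-I)\Pi_{F^\perp}\|\le1/\rho .
\end{align}
We also have $\|\bar H\|\le\max_i1/\pi_i\le nm$.

We first correct the kernel of $H$, which contains $\ker C$. Draw a Gaussian vector $z\in\ker H$ and compute $Cz$. If some $c_i^Tz\ne0$, add $c_ic_i^T$ to $H$ for one such $i$, and repeat. Each addition lowers $\dim\ker\bar H$, which is initially at most $\dim F<r$ by (\ref{eqn:bulk}). After at most $r$ products, $\ker H=\ker C$ almost surely. If this kernel contains a vector with $z_D\ne0$, rescaling it gives an exact solution.

Otherwise, factor $P^THP=J$ as before, and let $Z$ consist of the columns of $P$ with $J_{jj}=1$. Put $S=Z^TC^TCZ$ and $f=-Z^Te_D$. The columns of $Z$ span a complement of $\ker C$, and $e_D\perp\ker C$. Hence
\[
\OPT^2=\min\{\|y\|_S^2:f^Ty=1\}=1/\|y^*\|_S^2,\qquad\text{where }y^*=S^{-1}f\text{ and }\|y\|_S^2=y^TSy .
\]
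The matrix $\Gamma Z$ is square and $(\Gamma Z)^T\bar H(\Gamma Z)=I$, so $S$ has the same eigenvalues as $\bar H^{-1}$. They are at least $1/(nm+r)\ge\rho^{-\kappa}$ for an integer constant $\kappa$ depending on $\theta$. On the vectors of $F^\perp$ orthogonal to the added rows $u_i$, the Rayleigh quotient of $\bar H$ is still within $1/\rho$ of $1$. This subspace has codimension less than $2r$. By the Courant--Fischer theorem, all but at most $4r$ eigenvalues of $S$ lie in $[1-2/\rho,1+2/\rho]$.

Let $\nu_j$ range over the exceptional eigenvalues, and define
\[
p(\nu)=(1-\nu)^h\prod_j(1-\nu/\nu_j),\qquad h=8r(\kappa+1)+\lceil2\log_\rho(1/\epsilon)\rceil .
\]
Then $p(0)=1$ and $p(\nu_j)=0$. At every other eigenvalue, $|p|\le\rho^{-h/2}\rho^{4r(\kappa+1)}\le\epsilon$. The conjugate gradient method for $Sy=f$, started at $0$, minimizes $\|y-y^*\|_S$ over the Krylov space. After $h+4r$ iterations it therefore has $\|y-y^*\|_S\le\epsilon\|y^*\|_S$, and so
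\[
\frac{(f^Ty)^2}{\|y\|_S^2}\ge2f^Ty-\|y\|_S^2=\|y^*\|_S^2-\|y-y^*\|_S^2\ge\frac{1-\epsilon^2}{\OPT^2}.
\]
Thus $z=Zy/(f^Ty)$ has $z_D=-1$ and $\|Cz\|\le(1-\epsilon^2)^{-1/2}\OPT\le(1+\epsilon)\OPT$.

\begin{theorem}\label{thm:precision}
For every constant $\omega$ above the matrix multiplication exponent there is $\theta>0$ with the following property. If $\delta\ge2^{-n^\theta}$ and left products cost $O(T(A))$, then (\ref{eqn:goal}) can be achieved with probability at least $1-\delta$ in time
\[
O\bigg((T(A)+d^2)\bigg(1+\sqrt{\frac{\log(1/\delta)}{\log n}}+\frac{\log(1/\epsilon)}{\log n}\bigg)+d^\omega\bigg).
\]
For $\epsilon,\delta\ge n^{-O(1)}$ this is $O(T(A)+d^\omega)$.
\end{theorem}
\begin{proof}
Correctness was shown above. Each iteration takes two products and $O(n+d^2)$ time, so there are $O(R+h)$ products in all. The samples and factorizations take $O(\rho^{12}d^{\omega'})=O(n^{1-\omega'/\omega}d^{\omega'})$ time, which is $O(n+d^\omega)$ by Young's inequality.
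\end{proof}

\section{Lower Bounds}

Fix an algorithm that achieves (\ref{eqn:goal}) with probability at least $1-\delta$ on every input, using at most $k$ products and $q$ row reads. Its computation is unrestricted. For a large constant $\kappa_2$, assume
\begin{align}\label{eqn:range}
\kappa_2\,d\ln(n/\delta)\le q\le n/4,\qquad\text{and put}\quad\beta=q/d,\quad N=2q .
\end{align}
In Lemmas~\ref{lem:delta}, \ref{lem:eps} and~\ref{lem:rows} we also assume $1\le k\le d/\kappa_2$. Our inputs are random, so we may take the algorithm to be deterministic. Smaller inputs are padded with zeros. We reuse letters from Section~\ref{sec:alg} freely.

We need three facts about Gaussians. First, the singular values of an $N'\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt{N'}$, except with probability $2e^{-t^2/2}$ \cite{ds01}. For $0.9N\le N'\le N$ they therefore lie in $[\sqrt N/2,2\sqrt N]$, except with probability $2e^{-N/50}$. In that case we call the matrix {\it regular}.

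Second, we may split each query to a matrix $X$ into scalar measurements and orthonormalize them, dropping redundant ones. The transcript becomes a sequence $o_j=\langle E_j,X\rangle$, where the matrices $E_j$ are orthonormal and each is determined by the earlier answers. Let $V$ be the span of the right queries, and $L$ the span of the left queries, counting a read of row $i$ as the left query $e_i$. The projection of $X$ onto the span of the $E_j$ is then $\Pi_LX+\Pi_{L^\perp}X\Pi_V$. If $X=G+\Delta$ with $G$ standard Gaussian and $\Delta$ fixed, induction on $j$ shows that the numbers $\langle E_j,G\rangle$ are independent standard normals. It also shows that, given the transcript, $\Pi_{L^\perp}G\Pi_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $L^\perp$.

Third, let $z$ be uniform on the unit sphere in dimension $p$, and let $X$ have norm at most $1$ and rank at most $s\le p/2$. For an absolute constant $c>0$,
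\begin{align}\label{eqn:ball}
\Pr[\|Xz\|\le t]\ge\big(c\min\{1,t\sqrt{p/s}\}\big)^s .
\end{align}
To see this, write $z$ as a normalized Gaussian in an orthonormal basis whose last $p-s$ vectors lie in $\ker X$. With constant probability the last $p-s$ coordinates have norm at least $\sqrt p/4$. It then suffices that each of the first $s$ coordinates has magnitude at most $t\sqrt{p/s}/4$.

\medskip\noindent{\bf The Failure Probability.}
Let $s=k+1$, $K=40(s+1)\sqrt N$ and $z_0=e_1\in\R^d$. For $t=1,\dots,s$, draw the $t$-th {\it link} $(z_t,I_t,y_t)$ as follows. The vector $z_t$ is a uniform unit vector orthogonal to $z_0,\dots,z_{t-1}$. The set $I_t$ is a uniform $2s$-element subset of $[N]$ disjoint from $I_1,\dots,I_{t-1}$. The vector $y_t\in\R^N$ is a uniform unit vector supported on $I_t$. With an independent $N\times d$ standard Gaussian $G$, let
\[
\Delta_t=Ky_t(z_t-z_{t-1})^T,\qquad\Delta=\sum_t\Delta_t,\qquad
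A=\begin{bmatrix}G+\Delta\\Ke_1^T\end{bmatrix},\qquad b=\begin{bmatrix}0\\K\end{bmatrix}.
\]

\begin{lemma}\label{lem:delta}
Even with left products, $k=\Omega(\sqrt{\log_\beta(1/\delta)})$.
\end{lemma}
\begin{proof}
We may assume $s^2\le\ln(1/\delta)$. Then $s^2\le\beta/\kappa_2\le N/\kappa_2$, so the instance is well defined. Let $\mathcal E$ be the event $|z_s^T\hat x|\le\|\hat x\|/K$.

{\it The event $\mathcal E$ causes failure.} Except with probability $4e^{-N/50}\le\delta$, both $G$ and its submatrix of rows outside $\bigcup_tI_t$ are regular. Assume this, and put $\nu=\sqrt{N(s+1)}$. The vector $z_0+\dots+z_s$ has first coordinate $1$ and lies in $\ker\Delta$, so $\OPT\le2\nu$. A correct output thus has cost at most $4\nu$. The rows outside $\bigcup_tI_t$ then give $\|\hat x\|\le8\sqrt{s+1}$, whence $\|\Delta\hat x\|\le4\nu+\|G\hat x\|\le20\nu$. Since the $y_t$ are orthonormal, on $\mathcal E$ we get
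\[
K\le K|1-z_0^T\hat x|+K\sum_t|(z_t-z_{t-1})^T\hat x|+K|z_s^T\hat x|\le4\nu+20\nu\sqrt s+8\sqrt{s+1}<K,
\]
a contradiction. Hence $\mathbb P(\mathcal E)\le2\delta$, where $\mathbb P$ is the joint law of the links and the transcript.

{\it A law under which $\mathcal E$ is certain.} Regard all queries as queries to the upper block of $A$. Assume that exactly $k$ products are made, and treat $\hat x$ as an $s$-th right query that is announced but never answered. We define a second law $\mathbb Q$, under which link $t$ is drawn after product $t$ is announced and before it is answered. At that time, let $V_t$ be the span of the right queries announced so far, with $V_0=\{0\}$. Let $L_t$ be the span of the left queries and reads answered so far. Draw $z_t$, $I_t$ and $y_t$ in turn by the original rules, conditioned respectively on the following events:
\begin{enumerate}
\item $\|\Pi_{V_t}z_t\|\le1/K$;
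\item every $i\in I_t$ is unread and has $\|\Pi_{L_t}e_i\|^2\le8s/N$;
\item $\|\Pi_{L_t}y_t\|\le1/K$.
\end{enumerate}
Answer measurement $j$ with $o_j=\xi_j+\sum_t\langle E_j,\Delta_t\rangle$, where $\xi_j$ is a fresh standard normal and the sum is over the links already drawn. Since $\hat x\in V_s$, we have $\mathbb Q(\mathcal E)=1$.

Each of the three events has conditional probability at least $\beta^{-O(s)}$. For the first, use (\ref{eqn:ball}) with $p=d-t\ge d/2$, noting that $\sqrt{p/s}/K=\Omega(s^{-3/2}\beta^{-1/2})$. For the second, the numbers $\|\Pi_{L_t}e_i\|^2$ sum to at most $k$ over the unread rows. So at least $N-q-N/8-2s^2\ge N/4+2s$ rows are eligible, and the probability is at least $4^{-2s}$. For the third, the restriction of $\Pi_{L_t}$ to vectors supported on $I_t$ has rank at most $k$, as these rows are unread. Its Frobenius norm is at most $4s/\sqrt N$. Now use (\ref{eqn:ball}) with $p=2s$ and threshold $\sqrt N/(4sK)=\Omega(s^{-2})$.

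{\it Comparing the laws.} Let $\mu^{(t)}_j=\langle E_j,\Delta_t\rangle$ if measurement $j$ precedes the drawing of link $t$, and $\mu^{(t)}_j=0$ otherwise. Put $\mu=\sum_t\mu^{(t)}$. An outcome with noise $\xi_j$ under $\mathbb Q$ has noise $\xi_j-\mu_j$ under $\mathbb P$. Multiplying conditional densities, on the support of $\mathbb Q$ we get
\[
\ln\frac{d\mathbb Q}{d\mathbb P}\le O(s^2\log\beta)+\frac12\|\mu\|^2-\sum_t\langle\xi,\mu^{(t)}\rangle .
\]
The right queries answered before link $t$ is drawn span $V_{t-1}$. The third event for link $t$, and the first event for links $t-1$ and $t$, give
\[
\|\mu^{(t)}\|\le\|\Pi_{L_t}\Delta_t\|_F+\|\Delta_t\Pi_{V_{t-1}}\|_F\le\sqrt2+2 .
\]
So $\|\mu\|\le4s$. Given everything drawn before $y_t$, the quantity $\langle\xi,\mu^{(t)}\rangle$ is a fixed linear function of $y_t$, and $y_t$ is symmetric. This quantity therefore has mean zero under $\mathbb Q$. By Jensen's inequality,
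\[
2\delta\ge\mathbb P(\mathcal E)\ge\E_{\mathbb Q}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^{-1}\Big]\ge\exp\Big(-\E_{\mathbb Q}\ln\frac{d\mathbb Q}{d\mathbb P}\Big)\ge\beta^{-O(s^2)} .
\]
As $\delta\le1/4$ and $s\le2k$, the lemma follows.
\end{proof}

\noindent{\bf The Accuracy.}
On a Gaussian input, a product shrinks the gradient by a factor of at most $O(\sqrt\beta)$, regardless of which rows are read.

\begin{lemma}\label{lem:eps}
Even with left products, $k=\Omega(\log_\beta(1/\epsilon))$.
\end{lemma}
\begin{proof}
Let $A$ consist of $G/\sqrt N$ followed by the row $e_1^T$, and let $b=e_{N+1}$. Put $S=A^TA=G^TG/N+e_1e_1^T$, so the solution is $x^*=S^{-1}e_1$. Since $\OPT\le1$, a correct output has $\|\hat x-x^*\|_S^2\le3\epsilon$. When $G$ is regular, $I/4\preceq S\preceq5I$.

Make $\hat x$ a final right query. After each right product $Gv$, give the algorithm $G^TGv$ for free. We may take the right queries $v_1,v_2,\dots$ to be orthonormal, and there are at most $k+1$ of them. Let $V_t$ be the span of the first $t$, let $x_t$ minimize $\|x-x^*\|_S$ over $V_t$, and let $g_t=e_1-Sx_t$. Then $g_0=e_1$ and $g_t\perp V_t$. The transcript determines $S$ on $V_t$, and hence determines $g_t$.

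Let $v=v_{t+1}$, and obtain $p$ from $v$ by subtracting its $S$-orthogonal projection onto $V_t$. Then
\[
g_{t+1}=g_t-\alpha Sp,\qquad\alpha=v^Tg_t/\|p\|_S^2 .
\]
Let $L$ be the span of the left queries and reads so far, so that $\dim L\le q+2k+1\le0.6N$. The vector $h=\Pi_{L^\perp}Gv$ is conditionally standard Gaussian on $L^\perp$. Thus $\|h\|\ge\sqrt N/2$, except with probability $e^{-\Omega(N)}$.

Once $Gv$ is revealed, $p$ and $\alpha$ are determined, and the only undetermined part of $Sp$ is $\Pi_{V_{t+1}^\perp}G^Th/N$. This equals $\|h\|\xi/N$, where $\xi$ is conditionally standard Gaussian in a dimension $d'\ge d/2$. Comparing density and volume, every ball of radius $\sqrt{d'}/4$ has Gaussian measure at most $(\sqrt e/4)^{d'}\le2^{-d/2}$. So, except with this probability,
\begin{align}\label{eqn:step}
\|g_{t+1}\|\ge|\alpha|\,\|h\|\sqrt{d/2}\,/(4N).
\end{align}

Since $d\ge\kappa_2k$, with probability at least $1/2$ the matrix $G$ is regular and these bounds hold in every step. In that case $1/4\le\|p\|_S^2\le5$, because $\|p\|\ge1$ and $\|p\|_S\le\|v\|_S$. Hence $\|\alpha Sp\|\le\sqrt5\,|v^Tg_t|/\|p\|_S\le5|v^Tg_t|$. If $|v^Tg_t|\le\|g_t\|/10$, it follows that $\|g_{t+1}\|\ge\|g_t\|/2$. Otherwise $|\alpha|\ge\|g_t\|/50$, and we use (\ref{eqn:step}). In both cases $\|g_{t+1}\|^2\ge(c'/\beta)\|g_t\|^2$ for an absolute constant $c'\in(0,1)$. At the final step $\hat x\in V_t$, so
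\[
\|\hat x-x^*\|_S^2\ge\|x_t-x^*\|_S^2=g_t^TS^{-1}g_t\ge(c'/\beta)^{k+1}/5 .
\]
The output is correct with probability at least $3/4$, so the right side is at most $3\epsilon$.
\end{proof}

\noindent{\bf The Number of Rows.}
To {\it spread} a matrix by a factor $\ell$, replace each row by a group of $\ell$ rows. One row of the group, at an independent uniform position, is the original, and the rest are zero.

\begin{lemma}\label{lem:kernel}
For all integers $k\ge0$ and $\ell\ge2$ there is a random $\ell^{k+1}\times(k+2)$ matrix $X_k$ with the following properties. Almost surely its kernel is a line not orthogonal to $e_1$. An algorithm with $k$ right products and $Q$ row reads outputs a nonzero kernel vector with probability at most $(k+1)(Q+1)/\ell$.
\end{lemma}
\begin{proof}
Take independent standard Gaussians $v_j\in\R^{k+2}$ and $g_j\in\R^{\ell^j}$. Let $X_0$ be the spread of $v_0^T$. For $j\ge1$ let $X_j$ be the spread of $Y_j=g_jv_j^T+\zeta_jX_{j-1}$, with $\zeta_j>0$ chosen below. The rank of $X_{j-1}$ is at most $j<\ell^j$, so $g_j$ is almost surely outside its column space. Hence $\ker X_j=\ker X_{j-1}\cap v_j^\perp=\{v_0,\dots,v_j\}^\perp$, which gives the first property.

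We show by induction that $j$ products and $Q$ reads succeed on $X_j$ with probability at most $(j+1)(Q+1)/\ell$. Follow a deterministic algorithm, answering every read with zero, until its first product or its output. This fixes at most $Q$ rows. Except with probability $Q/\ell$, they avoid the positions chosen in the last spreading. Condition on any such positions. If $j=0$, the output is now a fixed vector, which fails almost surely.

If $j\ge1$, what remains is an algorithm for $Y_j$, and we may assume that it begins with a product with a fixed unit vector $x$. Put $h=g_j+\zeta_jX_{j-1}x/(v_j^Tx)$. Then
\[
Y_j=hv_j^T+\zeta_jX_{j-1}\Big(I-\frac{xv_j^T}{v_j^Tx}\Big),\qquad Y_jx=(v_j^Tx)\,h .
\]
Given $h$ and $v_j$, the first product needs no access to $X_{j-1}$. Each later product or read needs one query of the same kind to $X_{j-1}$.

Replacing $h$ by an independent standard Gaussian changes the law of $(X_{j-1},v_j,h)$ by at most $\E\min\{1,\zeta_j\|X_{j-1}\|/|v_j^Tx|\}$ in total variation. This bound does not depend on $x$ and tends to zero with $\zeta_j$, so we choose $\zeta_j$ to make it at most $1/\ell$. After the replacement we have an algorithm for $X_{j-1}$ with $j-1$ products. Since $\ker X_j\subseteq\ker X_{j-1}$, the induction is complete.
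\end{proof}

\begin{lemma}\label{lem:rows}
If only right products are used, then $k=\Omega(\log_\beta(n/d))$.
\end{lemma}
\begin{proof}
We may assume $k\le\ln n\le\beta$. Let $J=\lfloor d/(k+2)\rfloor$, $Q=\lceil4q/J\rceil$ and $\ell=4(k+1)(Q+1)$. Then $\ell=O(k^2\beta)\le\beta^{O(1)}$, so it suffices to show that $d\ell^{k+1}>n$.

Suppose not. Then there is room for a block diagonal input with $J$ independent blocks. Each block is a copy of $X_k$ with right-hand side $0$, followed by the row $e_1^T$ with right-hand side $1$. The system is consistent, so a correct output contains a nonzero kernel vector for every copy. Some block receives at most $q/J$ reads in expectation, and so at most $Q$ reads with probability at least $3/4$. By simulating the other blocks, we solve the problem of Lemma~\ref{lem:kernel} with probability at least $1/2$. That lemma bounds this probability by $1/4$, a contradiction.
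\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $q$ satisfy (\ref{eqn:range}), and let $\beta=q/d$. Suppose a randomized algorithm reads at most $q$ rows and achieves (\ref{eqn:goal}) with probability at least $1-\delta$ on every input. Then it needs
\[
\Omega\Big(\min\Big\{d,\ 1+\sqrt{\log_\beta(1/\delta)}+\log_\beta(1/\epsilon)\Big\}\Big)
\]
products with $A$ or $A^T$. If it uses only right products, it also needs $\Omega(\min\{d,\log_\beta(n/d)\})$ of them.
\end{theorem}
\begin{proof}
If $k=0$, take a single block as in the last proof, with $\ell=n-1$. By Lemma~\ref{lem:kernel}, the success probability is at most $(q+1)/(n-1)<3/4$. So $k\ge1$. If $k>d/\kappa_2$ there is nothing to prove, and otherwise Lemmas~\ref{lem:delta}, \ref{lem:eps} and~\ref{lem:rows} apply.
\end{proof}

Taking $q=\lfloor n/4\rfloor$ and using $\beta\le n$ matches the product counts of Theorems~\ref{thm:main} and~\ref{thm:precision} whenever they are below $d$. If $d\le n^{1-\Omega(1)}$, then $\log(n/d)=\Theta(\log n)$, and Theorem~\ref{thm:tradeoff} is tight as well.

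\section{Applications}

In this section $d\ge2$ and $\epsilon,\delta\ge n^{-O(1)}$. Theorem~\ref{thm:precision} then takes $O(T(A)+d^\omega)$ time, with no assumption on the rank or condition number of $A$.

\medskip\noindent{\bf Autoregression and Dynamical Systems.}
Fitting $b_t\approx\sum_{i=1}^db_{t-i}x_i$ at $n$ consecutive times is a least squares problem with an $n\times d$ Toeplitz matrix $X$. Cut $X$ into $\lceil n/d\rceil$ Toeplitz blocks with at most $d$ rows each. The fast Fourier transform then applies $X$ or $X^T$ in $O(n\log d)$ time, and a row is read in $O(d)$ time.

Purely Toeplitz problems also have specialized solvers based on displacement rank, such as \cite{ko06}. Our bound does not need that structure. Let $A=D_1(X+E)D_2$, where $D_1$ is diagonal, $E$ is sparse and $D_2$ is bidiagonal. The factor $D_1$ weights or drops equations, $E$ alters individual entries, and $D_2$ covers the differencing and scaling in the dynamical systems of \cite{sw19}. A row still costs $O(d)$, so the total time is
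\[
O(n\log d+\nnz(E)+d^\omega).
\]
If the observations $b_t$ lie in $\R^p$ and the coefficients remain scalar, the design matrix is a stack of $p$ Toeplitz matrices, and the time is $O(np\log d+d^\omega)$.

\medskip\noindent{\bf Polynomial Fitting.}
For a Vandermonde matrix, fast multipoint evaluation and its transpose \cite{bls03} give $T(A)=O(n\log^2d)$. The best-fitting polynomial of degree less than $d$, the problem studied in \cite{asw13}, can therefore be approximated to inverse polynomial relative error, with high probability, in $O(n\log^2d+d^\omega)$ time.

\end{document}
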